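# NONNEGATIVE MATRIX COMPLETION USING ADMM: EXACT WORST-CASE RATES FOR PENALTIES ABOVE TWO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hajinezhad *et al* proposed an alternating direction method of multipliers (ADMM) for nonnegative matrix factorization with missing entries. Its stationarity guarantee concerns limit points, which need not exist. We determine the worst-case rate of this method for every penalty $\rho>2$, with exact subproblem solutions and no boundedness assumption. The rate is governed by the order $d$ of the largest triangular "ladder" in the pattern of observed entries. If $d\ge2$, every run finds an $\epsilon$-KKT point, complementarity included, in $O(\epsilon^{-(2d-1)})$ iterations, and its $r$th completed matrix has norm $O(r^{(d-1)/(2d-1)})$. The constants depend on the run. Both exponents are attained on every such pattern by data of mixed sign. For each $d$, they are also attained on one pattern by an open set of positive data. For rank-one factorization of nonnegative data, the exact complexity exponent is $d$. The lower bounds hold on open sets of initial points.

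***Index Terms*—** Nonnegative Matrix Factorization, Missing Data, ADMM, Iteration Complexity, Lower Bounds.

## 1. INTRODUCTION

Let $M\in\mathbb R^{N\times Q}$ be observed on an index set $\Omega$, and let $\mathcal P$ set the entries outside $\Omega$ to zero. The nonnegative matrix factorization/completion problem [2] asks for $X\in\mathbb R^{N\times K}$ and $Y\in\mathbb R^{K\times Q}$ solving

$$\min f(X,Y)=\tfrac12\|\mathcal P(XY-M)\|^2,\quad\text{s.t. }X\ge0,\ Y\ge0.\tag{1.1}$$

All norms are Frobenius or Euclidean. Extending a method of Boyd *et al* [3], Hajinezhad, Chang, Wang, Shi and Hong [1] proposed an ADMM for (1.1) that imputes the missing entries. Their theorem states that, for $\rho>4$, every limit point is a KKT point. It gives no rate.

Gao, Goldfarb and Curtis [4] pointed out that [1] does not show that limit points exist. Their own theory of multiaffine ADMM assumes coercivity, which (1.1) lacks. Hien and Papadimitriou [5] proved an $O(\epsilon^{-2})$ complexity bound for a related ADMM, assuming bounded iterates. With missing data these assumptions matter. Gillis and Glineur [6, Example 2] give a $2\times2$ instance whose infimum is not attained, and Josz and Li [7] exhibit local minima at infinity in matrix completion. To our knowledge, no rate for the method of [1] was known on unbounded runs.

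We show that one combinatorial parameter determines the worst case. A **ladder of order $m$** consists of rows $i_1,\dots,i_m$ and columns $j_1,\dots,j_m$ such that

$$(i_p,j_p)\in\Omega\ \ (p\le m),\qquad(i_{p+1},j_p)\in\Omega\ \ (p<m),\qquad(i_p,j_q)\notin\Omega\ \ (p<q).\tag{1.2}$$

These conditions force the rows to be distinct, and likewise the columns. Let $d=d(\Omega)$ be the largest order of a ladder. We assume $d\ge2$. This holds whenever the bipartite graph $\Omega$ is connected and some entry $(i,j)$ is missing, because a shortest path from row $i$ to column $j$ is a ladder.

For every $\rho>2$ and every such pattern, we obtain the following exact worst-case orders. The error measures are defined in Section 2, and the constants may depend on the run.

| | real data, worst case over $K$ | $M\ge0$, $K=1$ |
|---|---|---|
| iterations to an $\epsilon$-KKT point | $\epsilon^{-(2d-1)}$ | $\epsilon^{-d}$ |
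| iterations to balanced residual $\epsilon$ | $\epsilon^{-(4d-2)/(d+1)}$ | $\epsilon^{-4d/(d+3)}$ |
| norm of $X^rY^r$ | $r^{(d-1)/(2d-1)}$ | $r^{(d-1)/(2d)}$ |

In particular, an $O(\epsilon^{-2})$ bound fails in both measures once $d\ge3$. The lower bounds in the first column use negative entries. For each $d$ we also give one pattern on which an open set of positive data attains them with $K=2$. We do not determine the exponent for nonnegative data and $K\ge2$ on an arbitrary pattern.

## 2. THE ALGORITHM

The method of [1] is based on the reformulation

$$\min\tfrac12\|Z-W\|^2,\quad\text{s.t. }X,Y\ge0,\ \ Z=XY,\ \ \mathcal P(W-M)=0.\tag{2.3}$$

The multiplier of $Z=XY$ is denoted by $\Lambda$.

> **Algorithm 1. ADMM for Problem (1.1)** (Algorithm 2 of [1])
>
> **Initialize:** $X^0,Z^0,\Lambda^0$. **Repeat** for $r=0,1,\dots$:
>
> $$(Y,W)^{r+1}\in\operatorname*{arg\,min}_{Y\ge0,\ \mathcal P(W-M)=0}\tfrac12\|Z^r-W\|^2+\tfrac\rho2\|Z^r-X^rY+\Lambda^r/\rho\|^2,\tag{2.4a}$$
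>
> $$(X,Z)^{r+1}\in\operatorname*{arg\,min}_{X\ge0,\ Z}\tfrac12\|Z-W^{r+1}\|^2+\tfrac\rho2\|Z-XY^{r+1}+\Lambda^r/\rho\|^2,\tag{2.4b}$$
>
> $$\Lambda^{r+1}=\Lambda^r+\rho(Z^{r+1}-X^{r+1}Y^{r+1}).\tag{2.4c}$$

The subproblems are least squares problems over polyhedra, so they have minimizers. A *run* may use any of them. We call a start *consistent* if $Z^0=X^0Y^0$ with $X^0,Y^0\ge0$, and $\Lambda^0=\mathcal P(M-Z^0)$.

A stationarity measure should not depend on the scaling of the factors [8, Section 3.1.7]. Let $w$ list the entries of $(X,Y)$. The *balanced* point $\bar w=(\bar X,\bar Y)$ is obtained by scaling column $k$ of $X$ and row $k$ of $Y$ to equal norms, keeping their product. If either is zero, both are set to zero. Define

$$\operatorname{res}(w)=\|\min\{\bar w,\nabla f(\bar w)\}\|,\qquad\operatorname{comp}(w)=\sum_l|w_l\,\partial_lf(w)|,\tag{2.5}$$

with the minimum taken entrywise. The balanced residual $\operatorname{res}$ vanishes exactly when $\bar w$ is a KKT point. The complementarity error $\operatorname{comp}$ is unchanged by balancing. We call $w$ an **$\epsilon$-KKT point** if both are at most $\epsilon$.

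## 3. CONVERGENCE ANALYSIS

Fix $\rho>2$ and a run. The analysis has four steps.

1. Construct a decreasing potential.
2. Bound the KKT errors, and the distance of the potential from its limit, by the decrease in one iteration.
3. Use ladders to bound the growth of the imputed entries.
4. Combine these bounds over dyadic time intervals.

The potential method follows [1]. We prove our own descent estimate, because the expansion in [1, (3.13)] omits the cross term between the increments of $Z$ and $X$.

We write $\lesssim$ for an inequality up to a constant independent of $r$. Put $\mathcal P^\perp=I-\mathcal P$ and

$$A^r=X^rY^r,\quad U^r=\Lambda^r/\rho,\quad D^r=Z^r-A^r,\quad G^r=\mathcal P(A^r-M),$$

$$V^r=Z^r+U^r-X^rY^{r+1},\qquad\sigma_r=-\langle V^r,A^r\rangle,\qquad R_r=1+\|A^r\|.$$

Let $f^r$, $\operatorname{res}^r$ and $\operatorname{comp}^r$ be the values at $(X^r,Y^r)$.

For $r\ge1$, optimality in $W$ and $Z$ gives $W^r=\mathcal PM+\mathcal P^\perp Z^{r-1}$ and $\rho U^r=W^r-Z^r$. Hence

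$$G^r=-\mathcal P(\rho U^r+D^r),\qquad\rho\mathcal P^\perp U^r=\mathcal P^\perp(Z^{r-1}-Z^r),\qquad D^r=U^r-U^{r-1}.\tag{3.6}$$

Optimality in $X$ and $Y$ gives, with $\circ$ the entrywise product,

$$U^r(Y^r)^T\le0,\qquad X^r\circ\big(U^r(Y^r)^T\big)=0,\tag{3.7}$$

$$(X^r)^TV^r\le0,\qquad\langle V^r,X^rY^{r+1}\rangle=0.\tag{3.8}$$

In particular $\sigma_r\ge0$. Our potential is

$$\Phi^r=f^r+\tfrac{\rho-1}2\|\mathcal PD^r\|^2+\tfrac\rho2\|\mathcal P^\perp D^r\|^2+2\rho\|\mathcal P^\perp U^r\|^2.$$

**Lemma 3.1** *Let $r\ge1$, or let $r=0$ and the start be consistent. Then $\Phi^{r+1}\le\Phi^r$. Put $\delta_r=(\Phi^r-\Phi^{r+1})^{1/2}$. With constants depending only on $\rho$,*

$$\|D^r\|,\ \ \|A^{r+1}-A^r\|,\ \ \|G^r+\rho U^r\|,\ \ \|G^r+\rho V^r\|,\ \ \sqrt{\sigma_r},\ \ \sqrt{\Phi^r-f^r}\ \lesssim\ \delta_r.\tag{3.9}$$

*Moreover,*

$$f(X^r,Y^{r+1})\le2\Phi^r-f^r.\tag{3.10}$$

**Proof.** Drop the index $r$ and write $+$ for $r+1$. Put $\Delta_Y=X(Y^+-Y)$ and $\Delta_X=(X^+-X)Y^+$. In both cases of the lemma, $G=-\mathcal P(\rho U+D)$ and $W^+=Z+\rho\mathcal PU$. The updates give

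$$V=U+D-\Delta_Y,\qquad(1+\rho)U^+=\rho\mathcal PU+V-\Delta_X.\tag{3.11}$$

By (3.7) and (3.8), $\langle U^+,\Delta_X\rangle\ge0$ and $\langle V,\Delta_Y\rangle=\sigma$. Substitute (3.11) into these relations and add them. With $H=(D^++D)/2$, completing the square gives

$$\rho\langle U^+,U^+-\mathcal PU\rangle+\|U^+\|^2-\|U+H\|^2\le-\sigma-\|V-U-H\|^2.$$

Expand the left side entrywise, using $U^+=U+D^+$. An observed entry contributes

$$\psi^+-\psi+(\tfrac\rho2-1)(D^+)^2+\tfrac14(D^+-D)^2,\qquad\psi=\tfrac\rho2U^2+UD+\tfrac12D^2.$$

A missing entry contributes

$$\psi^+-\psi+(\rho-2)(U^+)^2+U^2+\tfrac14(U^++U-D)^2,\qquad\psi=2U^2+\tfrac12D^2.$$

The sum of $\psi$ over all entries is $\Phi/\rho$, so $\Phi^+\le\Phi$. The displayed squares bound $\sqrt\sigma$ and the norms of $D$, $D^+$, $\mathcal P^\perp U$, $\mathcal P^\perp U^+$ and $V-U$ by multiples of $\delta_r$. By (3.11) the same holds for $\Delta_Y$ and $\Delta_X$. This proves (3.9).

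Finally, put $F=G+\rho(U+D)=\rho\mathcal P^\perp(U+D)+(\rho-1)\mathcal PD$. Then $\|F\|^2\le4\rho(\Phi-f)$. Since $\langle U+D,\Delta_Y\rangle=\sigma+\|\Delta_Y\|^2$,

$$f(X,Y^+)-f\le\langle G,\Delta_Y\rangle+\tfrac12\|\Delta_Y\|^2\le\|F\|\|\Delta_Y\|-(\rho-\tfrac12)\|\Delta_Y\|^2\le\frac{\|F\|^2}{4\rho-2}\le2(\Phi-f).$$

**Q.E.D.**

It follows that $G^r$, $D^r$ and $\mathcal PA^r$ are bounded, and that $\Phi^r$ and $f^r$ have a common limit $f^\infty$. Put

$$e_r=\Phi^r-f^\infty=\sum_{t\ge r}\delta_t^2.$$

The second step uses a coordinatewise version of the gradient inequalities at infinity studied in [9, 10]. Its proof is the standard argument along a semialgebraic curve.

**Lemma 3.2** *For each $f_*\in\mathbb R$ there is $t>0$ such that*

$$w\ge0,\ \ |f(w)-f_*|<t\quad\Longrightarrow\quad\operatorname{comp}(w)\ge t\,|f(w)-f_*|.\tag{3.12}$$

*Along the run,*

$$\operatorname{res}^r\lesssim\sqrt{R_r}\,\delta_r,\qquad\operatorname{comp}^r\lesssim\sqrt{R_r}\operatorname{res}^r,\tag{3.13}$$

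*and $e_r\lesssim R_r\delta_r$ for all large $r$.*

**Proof.** Suppose (3.12) fails for every $t>0$. By semialgebraic choice, the violating points can be taken to form a semialgebraic curve $w(t)$. Near $0^+$, a semialgebraic function $g$ is either identically zero or has a convergent Puiseux expansion. In the latter case, $tg'/g$ tends to its leading exponent (see [11, 12]).

Thus $|tw_l'|\le Cw_l$ for all $l$ and small $t$. The function $h(t)=f(w(t))-f_*$ is nonzero and tends to zero, so $th'/h$ has a positive limit. But $|th'|\le C\operatorname{comp}(w(t))\le Ct|h|$, a contradiction.

Each rank-one term of $A^r$ lies entrywise between $0$ and $A^r$. Hence the balanced factors have norm $\lesssim\sqrt{R_r}$. By (3.9), replacing $G^r$ by $-\rho U^r$ in $\nabla_Xf=G^r\bar Y^T$, and by $-\rho V^r$ in $\nabla_Yf=\bar X^TG^r$, changes the residual by $O(\sqrt{R_r}\delta_r)$.

After this replacement the $X$-part vanishes by (3.7). By (3.8), the square of the $Y$-part is at most $\langle\bar Y,-\rho\bar X^TV^r\rangle=\rho\sigma_r\lesssim\delta_r^2$. This proves the first bound in (3.13).

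The second follows from $|ug|\le\max\{u,|g|\}\,|\min\{u,g\}|$ for $u\ge0$, because $\bar w$ and $\nabla f(\bar w)$ have norm $\lesssim\sqrt{R_r}$. Finally, (3.12) with $f_*=f^\infty$ and (3.9) give $e_r\lesssim\operatorname{comp}^r+\delta_r^2\lesssim R_r\delta_r$ for large $r$. **Q.E.D.**

The pattern enters in the third step. Set

$$(\nu,\kappa)=\begin{cases}(d,2)&\text{if }K=1\text{ and }\mathcal PM\ge0,\\(2d-1,1)&\text{otherwise,}\end{cases}\qquad a=\frac{\nu-1}{2\nu}.$$

In both cases $\kappa/(d-1)=2/(\nu-1)$.

**Lemma 3.3** *Let $\Gamma_r=\|\mathcal P^\perp Z^r\|^2+\rho\|\mathcal P^\perp U^r\|^2$. There is $C$ such that, for all $r\ge1$ and all $\theta,\tau\in(0,1]$,*

$$\Gamma_r-\Gamma_{r-1}\le C\big[\theta^\kappa+\delta_r(\tau R_r+\tau^{-1}\theta^{1-d})\big].\tag{3.14}$$

**Proof.** By (3.7), $\langle U^r,A^r\rangle=0$. Convexity of the squared norm and (3.6) then give

$$\begin{aligned}\tfrac12(\Gamma_r-\Gamma_{r-1})&\le\langle\mathcal P^\perp Z^r,Z^r-Z^{r-1}\rangle+\rho\langle\mathcal P^\perp U^r,D^r\rangle\\&=-\rho\langle\mathcal P^\perp U^r,A^r\rangle=\rho\langle\mathcal PU^r,A^r\rangle=-\langle G^r,A^r\rangle+O(\delta_r).\end{aligned}$$

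It therefore suffices to bound $-x^TG^ry$, where $x$ is a column of $X^r$ and $y^T$ is the matching row of $Y^r$. Let $b\ge1$ bound all observed entries of all $A^r$.

Let $I$ and $J$ be the smallest sets of rows and columns satisfying these rules:

- If $x_i>\tau\|x\|$, then $i\in I$.
- If $i\in I$ and $(i,j)\in\Omega$, then $j\in J$.
- If $j\in J$, $(i,j)\in\Omega$ and $x_iy_j>\theta$, then $i\in I$.

For $j\in J$, take a shortest chain $i_1,j_1,\dots,i_m,j_m=j$ by which the rules reach $j$. An observed entry $(i_p,j_q)$ with $p<q$ would shorten it. Thus the chain is a ladder, $m\le d$, and

$$\tau\|x\|y_j\le x_{i_1}y_{j_m}=\frac{\prod_{p\le m}x_{i_p}y_{j_p}}{\prod_{p<m}x_{i_{p+1}}y_{j_p}}\le b^d\theta^{1-d}.$$

Let a set subscript mean that entries outside the set are replaced by zero. We have shown that $\|x\|\|y_J\|\lesssim\tau^{-1}\theta^{1-d}$. The first rule gives $\|x_{I^c}\|\|y\|\lesssim\tau R_r$. No entry of $I\times J^c$ is observed, so

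$$-x^TG^ry=-x_{I^c}^TG^ry-x^TG^ry_J+x_{I^c}^TG^ry_J.$$

By (3.7) and (3.8), $x_{I^c}^TU^ry=0$ and $x^TV^ry_J\le0$. By (3.9), the first two terms are therefore at most $C\delta_r\tau R_r$ and $C\delta_r\tau^{-1}\theta^{1-d}$.

On observed entries of $I^c\times J$ we have $x_iy_j\le\theta$, so the last term is at most $C\theta$. If $K=1$ and $\mathcal PM\ge0$, then also $G^r_{ij}\le x_iy_j\le\theta$ there, and the last term is at most $C\theta^2$. None of the constants depends on $\theta$ or $\tau$. **Q.E.D.**

We now combine the three lemmas.

**Theorem 3.1** *Let $\rho>2$ and $d\ge2$. For any $M$, $K$ and initial point, every run of Algorithm 1 satisfies*

$$\|X^rY^r\|\lesssim r^{(\nu-1)/(2\nu)},\qquad|f^r-f^\infty|\lesssim r^{-1/\nu}.$$

*For each $r\ge1$ there is $t\in[r,2r]$ with*

$$\operatorname{comp}^t\lesssim r^{-1/\nu},\qquad\operatorname{res}^t\lesssim r^{-(\nu+3)/(4\nu)}.$$

*In particular, an $\epsilon$-KKT point is reached in $O(\epsilon^{-\nu})$ iterations. The constants may depend on the run.*

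**Proof.** Put $S_r^2=1+\max_{1\le t\le r}\Gamma_t$, so that $R_r\lesssim S_r$. For large $t$, Lemma 3.2 gives $e_t^2\lesssim S_t^2(e_t-e_{t+1})$. Hence $1/e_{t+1}-1/e_t\gtrsim S_t^{-2}$ as long as $e_{t+1}>0$. Summing, and then using Cauchy–Schwarz, we get

$$e_r\lesssim S_r^2/r,\qquad\sum_{t=r+1}^{2r}\delta_t\le\sqrt{re_r}\lesssim S_r.\tag{3.15}$$

Apply (3.14) at the times $r+1,\dots,2r$ with $\theta=r^{-a/(d-1)}$. Then $\theta^{1-d}=r^a$ and $r\theta^\kappa=r^{2a}$, so

$$\begin{aligned}S_{2r}^2&\le S_r^2+C\big(r^{2a}+\tau S_rS_{2r}+\tau^{-1}S_rr^a\big)\\&\le S_r^2+2C\tau S_{2r}^2+C(1+\tau^{-3})r^{2a},\end{aligned}$$

with $C$ independent of $\tau$. Since $a>0$, we can fix $\tau$ with $(1-2C\tau)4^a>1$. The numbers $u_k=S_{2^k}^2/4^{ak}$ then satisfy $u_{k+1}\le\lambda u_k+C'$ with $\lambda<1$, and so are bounded. Therefore

$$R_r\lesssim r^a,\qquad e_r\lesssim r^{2a-1}=r^{-1/\nu}.\tag{3.16}$$

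By (3.9), $|f^r-f^\infty|\lesssim e_r$. Finally, some $t\in[r,2r]$ has $\delta_t^2\le e_r/r\lesssim r^{2a-2}$. At this index, (3.13) gives the two remaining bounds. **Q.E.D.**

If no entry is missing, then $S_r=1$, and (3.15) gives the same conclusions with $\nu=1$.

## 4. WORST-CASE INSTANCES

This section shows that the exponents of Theorem 3.1 are attained.

### 4.1. A criterion for tightness

Call a run **extremal** if $\limsup_r r^{1/\nu}(f^r-f^\infty)>0$ and, for all $r\ge1$,

$$R_r\gtrsim r^a,\qquad\operatorname{comp}^r\gtrsim r^{-1/\nu},\qquad\operatorname{res}^r\gtrsim r^{-(\nu+3)/(4\nu)}.$$

An extremal run takes $\Theta(\epsilon^{-\nu})$ iterations to reach an $\epsilon$-KKT point, and $\Theta(\epsilon^{-4\nu/(\nu+3)})$ to reach $\operatorname{res}\le\epsilon$. It has no limit point, however the factors are rescaled.

**Lemma 4.1** *A run with $\rho>2$ is extremal if, for all $r\ge1$,*

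$$\operatorname{comp}^r\gtrsim R_r^{-2/(\nu-1)}.\tag{4.17}$$

**Proof.** The bounds on $\operatorname{comp}^r$ and $\operatorname{res}^r$ follow from (3.16) and (3.13). These also give $\delta_r^2\gtrsim r^{-1-1/\nu}$, so $e_r\gtrsim r^{-1/\nu}$. For large $r$, at the index $t\in[r,2r]$ chosen in Theorem 3.1, we obtain $f^t-f^\infty\ge e_t-C\delta_t^2\gtrsim t^{-1/\nu}$.

To bound $R_r$ from below, fix $\lambda\in(0,1)$. Some integer $t\in[r,r+\lambda r]$ has $\delta_t^2\le e_r/(\lambda r)$. By (4.17) and (3.13), $R_t^{(\nu+1)/(\nu-1)}\gtrsim1/\delta_t$. Using (3.9) and (3.16), we get

$$R_t\ge c\lambda^{(\nu-1)/(2\nu+2)}r^a,\qquad|R_t-R_r|\le C\sqrt{\lambda re_r}\le C'\lambda^{1/2}r^a.$$

The constants do not depend on $\lambda$, and the first power of $\lambda$ is smaller than $1/2$. A small fixed $\lambda$ gives $R_r\gtrsim r^a$. **Q.E.D.**

Two facts will be used to verify (4.17). Let $L=xy^T$ be one rank-one term of $XY$, and let $G=\mathcal P(XY-M)$. The row and column sums of $L\circ G$ are $x_i\partial_{x_i}f$ and $y_j\partial_{y_j}f$. Hence, for fixed weights $\alpha_i,\beta_j$,

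$$\sum_{(i,j)\in\Omega}(\alpha_i+\beta_j)L_{ij}G_{ij}\lesssim\operatorname{comp}(X,Y).\tag{4.18}$$

Since $L$ has rank at most one, we also have

$$L_{1d}\prod_{p=1}^{d-1}L_{p+1,p}=\prod_{p=1}^dL_{pp}.\tag{4.19}$$

To obtain open sets, note that both subproblems of the first iteration are strongly convex when $X^0$ and $Y^1$ have rank $K$. Near such a start, the first iterate and $\Phi^1$ depend continuously on $(M,X^0,Z^0,\Lambda^0)$.

### 4.2. The performance on an arbitrary pattern

Number the rows and columns of a largest ladder $1,\dots,d$, and let $\Omega'=\Omega\setminus\{(p,p):1\le p\le d\}$. Choose any $M_{pp}>0$, and complete the data in one of two ways:

- **(a)** $M=0$ on $\Omega'$, so that $\nu=d$ when $K=1$;
- **(b)** $M<0$ on $\Omega'$, so that $\nu=2d-1$.

Case (a) extends the $2\times2$ example of [6].

**Theorem 4.1** *Let $\rho>2$ and $K=1$, and let $\Omega$ be any pattern with $d\ge2$. In both cases, every run satisfies $f^r-\inf f\gtrsim r^{-1/\nu}$. On a nonempty open set of initial points, all subproblems are strongly convex, $f^\infty=\inf f$, and the run is extremal.*

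**Proof.** Write $A=XY=xy^T$ and $f_*=\frac12\sum_{\Omega'}M_{ij}^2$. Then

$$f-f_*=\tfrac12\sum_{p=1}^d(A_{pp}-M_{pp})^2+\sum_{\Omega'}A_{ij}\big(\tfrac12A_{ij}-M_{ij}\big),\tag{4.20}$$

and every term is nonnegative. Take $x_p=t^p$ and $y_p=M_{pp}t^{-p}$ on the ladder, and zero elsewhere. Letting $t\to0$ shows that $\inf f=f_*$.

Let $\mu=\min_pM_{pp}$, and suppose $f-f_*<\mu^2/8$. Then $A_{pp}>\mu/2$ for $1\le p\le d$. By (4.19),

$$s:=\max_{p<d}A_{p+1,p}\gtrsim(1+\|A\|)^{-1/(d-1)}.$$

By (4.20), $f-f_*\gtrsim s^\kappa\gtrsim(1+\|A\|)^{-2/(\nu-1)}$. The resulting lower bound on $f-f_*$ is trivial when $f-f_*\ge\mu^2/8$. With (3.16), it proves the claim about every run.

In (4.18), take $\alpha_p=p$ and $\beta_p=-p$ on the ladder, and $\alpha_i=d+1$, $\beta_j=0$ elsewhere. Then $\alpha_i+\beta_j$ vanishes on the diagonal of the ladder and is at least $1$ on $\Omega'$. Therefore

$$\operatorname{comp}\gtrsim\sum_{\Omega'}A_{ij}(A_{ij}-M_{ij})\gtrsim s^\kappa.\tag{4.21}$$

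Every run with $\Phi^1<f_*+\mu^2/8$ thus satisfies (4.17) and has nonzero factors.

Along a subsequence of such a run, $\operatorname{comp}^r\to0$. On this subsequence, (4.21) gives $A^r\to0$ on $\Omega'$. The row sums of $A^r\circ G^r$ then give $A^r_{pp}G^r_{pp}\to0$, so $G^r_{pp}\to0$ and $f^\infty=f_*$.

Finally, take a consistent start with $X^0>0$ and $f^0<f_*+\mu^2/8$. It has $\Phi^1\le\Phi^0=f^0$. By continuity, $\Phi^1<f_*+\mu^2/8$ for all nearby starts. **Q.E.D.**

### 4.3. The performance on positive data

The exponent $2d-1$ also occurs for positive data. A second rank-one term can overshoot the subdiagonal entries, and so play the role of the negative data.

Index rows and columns by $0,\dots,d$. Let $\Omega=\Omega_0\cup\Omega_1$, where

$$\Omega_0=\{(p,p):1\le p\le d\}\cup\{(1,0),(0,d)\},$$

$$\Omega_1=\{(0,0)\}\cup\{(p+1,p),\,(p+1,0),\,(0,p):1\le p<d\}.$$

The indices $1,\dots,d$ form a ladder. Every row has at least two observed entries, so no row can begin a ladder of order $d+1$. Hence $d(\Omega)=d$.

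Put $\gamma=1/(4d)$. On $\Omega_0$ set $M_{pp}=13$ and $M_{10}=M_{0d}=1$. On $\Omega_1$ set $M=1-g$, where

$$g_{p+1,p}=\gamma,\qquad g_{p+1,0}=g_{0p}=-\gamma,\qquad g_{00}=(d-1)\gamma.$$

All observed entries are positive.

**Theorem 4.2** *Let $\rho>2$, $d\ge2$ and $K=2$. On this pattern, there are a neighborhood of $M$ and a nonempty open set of initial points for which all subproblems are strongly convex and the run is extremal with $\nu=2d-1$.*

**Proof.** Write $XY=L+B$, with $L=xy^T$ and $B=uv^T$ the two rank-one terms. Let $E$ be the restriction of $B-\mathbf 1\mathbf 1^T$ to $\Omega_1$, and put

$$s=\sum_{p=1}^{d-1}L_{p+1,p},\qquad\omega=\max\{\|E\|,\ s,\ \|XY-M\|_{\Omega_0}\},\qquad\eta=\frac\gamma{20},\qquad f_*=\tfrac12\|g\|^2.$$

A subscript on a norm restricts it to that set. We show that (4.17) holds in the region $\omega<\eta$, and that the region traps the run.

*Step 1: the shape of $L$.* Suppose $\omega\le\eta$. For $1\le p\le d$,

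$$B_{pp}=B_{p0}B_{0p}/B_{00}\le(1+\eta)^2/(1-\eta)\le2,$$

so $L_{pp}\ge10$. The entries $L_{10}$, $L_{0d}$ and $L_{p+1,p}$ are at most $2$. Hence each of the sequences $y_d,\dots,y_1,y_0$ and $x_1,\dots,x_d,x_0$ decreases by a factor of at least $5$ per term. For $1\le p<d$ this gives

$$L_{p+1,0}\le5^{-p}L_{p+1,p},\qquad L_{0p}\le5^{p-d}L_{p+1,p},\qquad L_{00}\le s/25.\tag{4.22}$$

In particular, $\|L\|_{\Omega_1}\le2s$ and $\langle g,L\rangle\ge3\gamma s/5\ge12s^2$.

*Step 2: a barrier.* Since $B_{00}B_{p+1,p}=B_{p+1,0}B_{0p}$,

$$\langle g,E\rangle=\gamma\sum_{p=1}^{d-1}(E_{p+1,0}E_{0p}-E_{00}E_{p+1,p})\ge-\tfrac18\|E\|^2.$$

Also $\frac12\|E+L\|_{\Omega_1}^2\ge\frac14\|E\|^2-2s^2$. Thus, whenever $\omega\le\eta$,

$$f-f_*=\langle g,E\rangle+\langle g,L\rangle+\tfrac12\|E+L\|_{\Omega_1}^2+\tfrac12\|XY-M\|_{\Omega_0}^2\ge\omega^2/8.\tag{4.23}$$

Conversely, take $u=v=\mathbf 1$, $x_0=y_0=0$, and $x_p=t^p$, $y_p=12t^{-p}$ for $p\ge1$. As $t\to0$, we have $\omega\to0$ and $f\to f_*$.

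*Step 3: trapping.* Put $\zeta=\eta^2/40$. Let $\tilde M$ be perturbed data, with objective $\tilde f$ and potential $\tilde\Phi$. We keep $\omega$ defined through $M$. The observed entries of $XY$ are bounded on $\{\omega\le\eta\}$. So, for all $\tilde M$ in a neighborhood of $M$, we have $|\tilde f-f|\le\zeta$ on that set and $|\tilde M_{ij}-M_{ij}|\le\eta$.

Suppose $\omega(X^r,Y^r)<\eta$ and $\tilde\Phi^r<f_*+\zeta$. Then $\tilde f^r\ge f_*-\zeta$. By Lemma 3.1, $\tilde f<f_*+3\zeta$ at each of the points

$$(X^r,Y^r),\qquad(X^r,Y^{r+1}),\qquad(X^{r+1},Y^{r+1}).$$

By convexity in each factor, the same bound holds on the two segments joining consecutive points. On $\{\omega=\eta\}$, however, (4.23) gives $\tilde f\ge f_*+4\zeta$. The segments cannot meet this set, so both hypotheses hold again at $r+1$.

For the data $M$, Step 2 and a small perturbation provide a consistent start with $X^0>0$ that satisfies both hypotheses. On $\{\omega\le\eta\}$ both factors have rank two, because

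$$x_0/x_d\le\tfrac15<u_0/u_d,\qquad y_0/y_1\le\tfrac15<v_0/v_1.$$

By continuity, the hypotheses hold at $r=1$ for all nearby data and starts. They then hold for all $r\ge1$.

*Step 4: the KKT error.* In (4.18), take $\alpha_p=p$ and $\beta_p=-p$ for $p\ge1$, with $\alpha_0=d$ and $\beta_0=-1$. The weight $\alpha_i+\beta_j$ vanishes on $\Omega_0$. At $(p+1,p)$, $(p+1,0)$, $(0,p)$ and $(0,0)$ it equals $1$, $p$, $d-p$ and $d-1$, respectively.

On $\Omega_1$, each entry of $XY-\tilde M$ is within $3\eta\le\gamma/5$ of the corresponding entry of $g$. The term at $(0,0)$ is therefore nonnegative. By (4.22),

$$\operatorname{comp}\gtrsim\gamma\sum_{p=1}^{d-1}L_{p+1,p}\Big[\tfrac45-\tfrac65\big(p5^{-p}+(d-p)5^{p-d}\big)\Big]\ge\tfrac8{25}\gamma s.$$

By (4.19) and $L_{pp}\ge10$, we have $s\ge(1+\|XY\|)^{-1/(d-1)}$. This is (4.17) for $\nu=2d-1$. **Q.E.D.**

### 4.4. Consequences and comparison

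**Random patterns.** Observe each entry of an $n\times n$ matrix independently with a fixed probability $\pi\in(0,1)$, and put $\ell=\log n/\log\frac1{1-\pi}$. The expected number of ladders of order $m$ is at most $n^{2m}(1-\pi)^{m(m-1)/2}$. This tends to zero for $m=\lceil5\ell\rceil$.

For $m=\lfloor\ell/2\rfloor$, choose $i_1,j_1,\dots,i_m,j_m$ greedily from disjoint groups of $\lfloor n/m\rfloor$ rows or columns. Given the earlier choices, each candidate extends the ladder independently with probability at least $\pi(1-\pi)^m\ge\pi n^{-1/2}$. All choices therefore succeed with probability tending to one.

Thus $d=\Theta(\log n)$ with high probability. On such a pattern the worst-case complexity exponent is $\Theta(\log n)$, already for $K=1$ and data in $\{0,1\}$.

**Exactly completable data.** The method can also be slow when a minimizer exists. Take $K=1$ and observe only the entries $M_{pp}=2$ and $M_{p+1,p}=1$ of an $n\times n$ matrix. These have an exact positive rank-one completion. If $f\le1/32$, every observed error is at most $1/4$, and (4.19) gives $A_{1n}\ge(7/5)^n$.

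From the consistent start with all-ones factors, $\Phi^0=n/2$, and (3.9) gives $A^r_{1n}\le1+C_\rho\sqrt{rn}$. Reaching $f\le1/32$ therefore takes a number of iterations exponential in $n$, for every fixed $\rho>2$.

**Alternating nonnegative least squares.** Suppose instead that $f$ itself is minimized exactly over $Y$ and then over $X$. After each sweep the $X$-part of $\operatorname{comp}$ is zero. For $t\in[0,1]$, multiplying each $Y_{kj}$ by $1-t\operatorname{sign}(\partial f/\partial Y_{kj})$ lowers $f$ by at least $t\operatorname{comp}-t^2\|\mathcal P(XY)\|^2/2$.

Both $\operatorname{comp}$ and $\mathcal P(XY)$ stay bounded, so $f^r-f^{r+1}\gtrsim(\operatorname{comp}^r)^2$. With (3.12), the recursion used for (3.15) gives

$$f^r-f^\infty\lesssim1/r,\qquad\min_{t\le r}\operatorname{comp}^t\lesssim1/r$$

on every pattern. For these two errors, the dependence of the exponent on $d$ is therefore a property of Algorithm 1 and is not forced by problem (1.1).
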